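# Critical Goals: The Reach of Completeness Checking for Event-Driven Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FederatedScope describes a federated learning (FL) course by events and handlers, and checks its completeness by looking for a start-to-termination path in a message graph. This check does not count clients, whereas the event `goal_achieved` waits for a fraction $p$ of them. We ask how far completeness checking can go when the count matters and the number of clients is arbitrary. Every finite-state course has a *critical goal* $p^*$: it is complete below $p^*$ and incomplete above it. For courses that broadcast after aggregating, we compute $p^*$ to $k$ bits in polynomial space, although completeness at any fixed rational goal in $(0,1)$ is undecidable. We also determine which numbers are critical goals. They are exactly the reals in $[0,1]$ computable in nondeterministic linear space, which include $\pi/4$ and $1/e$. If the server can also address one client at a time, they are exactly the reals in $[0,1]$ computable from below, and no approximation algorithm exists.

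## 1 Introduction

In FederatedScope, the platform of Xie et al. [1], each participant is programmed separately through ⟨event, handler⟩ pairs. Nobody writes down the course as a whole, so the platform checks whether the pieces fit together. It draws the flow of messages as a directed graph and looks for a path from start to termination [1, Appendix E].

Three features of the same platform are invisible in that graph.

(1) **Aggregation Goals.** A user obtains asynchronous training by replacing `all_received` with `goal_achieved`. Whether a path can then be executed depends on the chosen percentage, because clients who reply in one round may be unable to reply in another.

(2) **Number of Clients.** A course may be tested with a hundred clients and deployed with a million. A larger population can be divided in more ways, so it may reach server states that the small one cannot.

(3) **Broadcasting Manners.** The server can send to many clients *after aggregating*, or to one idle client *after receiving* a reply. Xie et al. compare these manners in staleness and bandwidth. Their effect on checking has not been examined.

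We therefore ask: *for which aggregation goals is a given course complete, and can a checker find out?* The question also concerns safety. If the target node represents an error, the boundary between complete and incomplete goals is the quorum fraction needed to exclude that error at every scale.

**Contributions.** For finite-state courses, we prove the following.

1. Any after-aggregating execution can be replayed by $n$ clients if the goal is lowered by $(s+h)/n$. Here $s$ is the number of client states and $h$ counts the rounds closed by an individual message. The term $s/n$ is tight up to a factor of four and does not depend on the number of rounds or the staleness toleration.
2. The critical goal of such a course can be approximated to $k$ bits in polynomial space, and this task is PSPACE-hard.
3. These critical goals are exactly the nondeterministic linear-space reals in $[0,1]$. This is our main result, and it implies that exact checking is undecidable at every rational goal in $(0,1)$.
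4. Adding messages to single clients enlarges the set to all left-computably enumerable reals in $[0,1]$.

## 2 Preliminary

### 2.1 Problem Definition

We keep the control flow of a course and treat decisions that depend on data or model parameters as nondeterministic choices.

A *course* has three parts.

- The **server** is a finite directed graph with a start node and a termination node. Each edge is labelled by a message type $m$ and an event $e$.
- The **clients** have a finite state set $Q$ of size $s$, an initial state $q_0$, and a handler $H$. For each state $q$ and message $m$, $H(q,m)$ is a nonempty finite set of pairs $(q',r)$. Here $r$ is a reply type, or $\bot$ for silence.
- The **staleness toleration** is a number $\tau\in\{0,1,\dots,\infty\}$.

An *execution* with $n\ge1$ clients follows a finite walk from the start node, one edge per round. Initially all clients are idle in state $q_0$. Round $t$, with label $(m,e)$, has three steps.

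1. Every idle client, in state $q$ say, picks $(q',r)\in H(q,m)$ and moves to $q'$. If $r\ne\bot$, it sends that reply and becomes busy.
2. An arbitrary subset of the outstanding replies arrives, and their senders become idle. A reply sent in round $t_0$ is *accepted* if $t-t_0\le\tau$, and is dropped otherwise. Let $a_t$ be the number accepted in this round.
3. The event $e$ closes the round, subject to the following table.

| Event | Requirement |
|---|---|
| `all_received` | $a_t=n$ |
| `receiving_r` (a *message event*) | a reply of type $r$ is accepted in round $t$ |
| `time_up` | none |
| `goal_achieved` (a *goal round*) | $a_t/n$ enters the level defined next |

The *level* of an execution is the minimum of $a_t/n$ over its goal rounds, or $1$ if there are none. Thus an aggregation goal $p$ permits exactly the executions of level at least $p$. The goal is a lower bound: further replies may arrive before the next broadcast.

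An execution is *terminating* if it ends at the termination node. The course is *complete at goal* $p\in(0,1]$ if some terminating execution has level at least $p$. Let $p_n$ be the largest level of a terminating execution with $n$ clients, or $0$ if there is none. The *critical goal* is
$$p^*=\sup_{n\ge1}p_n .$$
The course is complete for $p<p^*$ and incomplete for $p>p^*$.

**Example 1.** Suppose that a privacy budget lets each client reply in at most $a$ rounds of its choice, and that the server needs $b\ge a$ goal rounds. A path to termination exists whatever the goal. However, at most $an$ replies are ever sent, and a cyclic schedule of $b$ clients spreads them evenly. Hence $p^*=a/b$. △

A real $\alpha$ is a *linear-space real* if some nondeterministic Turing machine, on input $1^k$, uses $O(k)$ cells, has an accepting branch, and on every accepting branch outputs an integer $z$ with $|z2^{-k}-\alpha|\le2^{-k}$. Examples are the algebraic reals, $\pi/4$ and $1/e$. A real is *left-computably enumerable* (left-c.e.) if it is the supremum of a computable sequence of rationals.

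**Extensions.** As in [1], completeness asserts that termination is possible, not that every execution terminates. The model above broadcasts to all idle clients after aggregating. It does not include samples of a prescribed size, and Section 4.2 shows that even samples of size one change the answer.

### 2.2 Related Works

**Comparisons with threshold verification.** The closest model is the synchronous threshold automaton of Stoilkovska et al. [2], who prove its parameterized reachability problem undecidable. Exact decision procedures are known under structural restrictions, such as a restricted language of consensus algorithms [3] or monotone guards [4]. Recent work reduces round-based algorithms to counter systems [5] and proves undecidability for threshold automata with synchronous actions [6]. We allow arbitrary finite control, with thresholds tested afresh in every round. In our model the undecidability is confined to at most one goal per course, and we characterize the values this goal can take. We know of no earlier result of either kind for such systems.

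**Comparisons with sequential flows.** Colcombet et al. [9] represent populations by flows through a network chosen by a word. Gimbert et al. [10] compute the optimal flow in polynomial space, using flow integrality and a search over token counts. We use both ideas, together with the tracking of supports described in [11]. Their capacities are integers on individual edges, so a finite optimum is an integer. An aggregation goal constrains a sum over several edges, and we show that the optimum can then be transcendental and unattained.

**Comparisons with other computed reals.** Population protocols with random pairwise interactions can have transcendental limiting proportions [12]. Our numbers are instead boundaries of reachability, and no randomness is involved. The form of our characterization follows that of entropies of multidimensional shifts by Hochman and Meyerovitch [13].

## 3 Design of the Checker

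### 3.1 Overview

Once the server's walk is fixed, clients do not affect each other. Each follows a path in the same acyclic network, so the population is a flow. We scale this flow down and round it over the whole execution at once, which prevents rounding errors from accumulating.

Message events need separate treatment, because rounding can erase the only client that triggers one. We retain such clients as *witnesses*.

### 3.2 Supporting Arbitrarily Many Clients

**Proposition 1.** *Consider an execution of level $p$, with any number of clients, in which $h$ rounds are closed by message events. For every $n>h$, the same server walk has an execution with $n$ clients and level at least $p-(s+h)/n$. In particular, a course without message events satisfies*
$$p^*-\frac sn\le p_n\le p^*\qquad\text{for all }n\ge1 .$$
*For every even $s$, some such course has $p_n\le p^*-s/(4n)$ for infinitely many $n$.*

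For example, with ten client states and no message events, 1,000 clients reproduce every server behaviour of any deployment if the goal is lowered by one percentage point. Replies that merely enter the aggregation buffer do not count towards $h$. The proof is in Appendix A.

### 3.3 Computing the Critical Goal

**Proposition 2.** *Given a course and $k$, with $k$ and any finite $\tau$ written in unary, one can compute in polynomial space a rational $\tilde p$ such that*
$$\tilde p\le p^*\le\tilde p+2^{-k}.$$
*Distinguishing $p^*=0$ from $p^*=1$ is PSPACE-hard. For each fixed course, $p^*$ is a linear-space real.*

This result allows any number of message events. By increasing $k$, the checker eventually decides completeness at every rational goal other than $p^*$. The proof is in Appendix B.

## 4 Limits of Completeness Checking

### 4.1 Broadcasting after Aggregating

Example 1 and familiar quorums such as $1/2$ and $2/3$ suggest that critical goals should be rational. In fact, the space bound in Proposition 2 is the only restriction on them.

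**Proposition 3.** *The critical goals of courses are exactly the linear-space reals in $[0,1]$. Moreover, for every linear-space real $\alpha\in(0,1)$ and every $\tau$, there is a course, using only `all_received` and `goal_achieved`, that is complete at goal $p$ if and only if $p<\alpha$.*

Reading termination as an error, we obtain a finite-state protocol that is safe for all population sizes exactly when its quorum fraction is at least $\pi/4$.

The construction has to overcome a circularity. The server needs memory to compute digits of $\alpha$, and its only unbounded memory is the sizes of groups of clients. It can compare these sizes accurately only if it has a group whose size is close to the goal. Certifying such a group requires digits of $\alpha$. We proceed in stages: memory of $O(k)$ bits certifies groups accurate enough to support memory of $O(k+1)$ bits. The proof is in Appendix C.

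**Corollary 4.** *For every fixed rational $p\in(0,1)$, completeness at goal $p$ is undecidable. The least number of clients needed by a course that is complete at $p$ has no computable bound.*

So the small change of goal in Proposition 1 cannot be removed by any computable increase in the size of the simulation.

### 4.2 Broadcasting after Receiving

An *extended course* may mark some server edges as *single*. On such an edge, the message goes to exactly one idle client, chosen arbitrarily. This is the operation underlying the after-receiving manner. Ordinary broadcasts remain available.

**Proposition 5.** *The critical goals of extended courses are exactly the left-c.e. reals in $[0,1]$. No algorithm distinguishes extended courses with $p^*=0$ from those with $p^*=1$.*

The proof, in Appendix D, combines one of our subroutines with the standard simulation of counters by individual processes (compare [7, 8]). The undecidability in its second sentence is an instance of that known technique.

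## 5 Conclusions

A completeness checker can account for aggregation goals, staleness and arbitrarily many clients, provided that the course broadcasts after aggregating. It then decides every rational goal except possibly one, and this exception is unavoidable. The possible critical goals are precisely the linear-space reals in $[0,1]$. Once the server can also address individual clients, even a coarse approximation is impossible. We have not classified courses that use single messages exclusively.

## Appendix A: Scaling Analysis

A *history* of a client along a server walk records its handler choices and the arrival rounds of its replies.

**Lemma 1.** *Fix a walk and $N$ histories along it. Let $a_{t,q}$ count the clients in state $q$ whose reply is accepted in round $t$. For every $n\ge1$ there are $n$ histories along the same walk whose counts satisfy*
$$\left|a'_{t,q}-\frac nN\,a_{t,q}\right|<1\quad\text{for all }t,q,$$
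*and $a'_t=n$ whenever $a_t=N$.*

*Proof.* Let the walk have messages $m_1,\dots,m_T$. Form a network with nodes $\mathrm{idle}(t,q)$ for $t\le T+1$, nodes $\mathrm{acc}(t,q)$ for $t\le T$, and a sink. The source is $\mathrm{idle}(1,q_0)$. For each $(q',r)\in H(q,m_t)$, add the following arcs out of $\mathrm{idle}(t,q)$.

- If $r=\bot$, add an arc to $\mathrm{idle}(t+1,q')$.
- If $r\ne\bot$, add one arc for each arrival round $t'\in\{t,\dots,T\}$. It leads to $\mathrm{acc}(t',q')$ if $t'-t\le\tau$, and to $\mathrm{idle}(t'+1,q')$ otherwise. Also add an arc to the sink, for a reply that never arrives.

Finally, add the *acceptance arcs* $\mathrm{acc}(t,q)\to\mathrm{idle}(t+1,q)$, and join each $\mathrm{idle}(T+1,q)$ to the sink. The network is acyclic, and its source-to-sink paths are exactly the histories.

Give each of the $N$ histories weight $n/N$. This is a flow of integer value $n$. By flow integrality [14], there is an integer flow of the same value that equals, on every arc, the floor or the ceiling of this flow. Decompose it into $n$ paths. The acceptance arcs give the stated inequality.

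Suppose now that $a_t=N$. Assign each node its first coordinate as its time, and assign the sink time $T+2$. Every source-to-sink path has exactly one arc from time at most $t$ to time greater than $t$. On all $N$ original paths, this is an acceptance arc of round $t$. All other such arcs carry zero flow, and still do after rounding. Hence $a'_t=n$. ∎

**Proof of Proposition 1.** For each of the $h$ message events, copy one original history that triggers it. Add $n-h$ histories from Lemma 1. All message events and all `all_received` events then hold. Summing the inequality of Lemma 1 over the $s$ states shows that each goal round accepts more than $(n-h)p-s\ge np-h-s$ replies. For $h=0$, take the supremum over terminating executions.

For tightness, let $\tau=0$. The first message lets each client move to any of the $s$ states, where it stays. For each set of $s/2$ states, the server then runs a goal round in which only clients in these states reply.

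Complementary sets show that $p^*\le1/2$, and one client per state attains this value. Let $n=sj+s/2$. The $s/2$ least populated states hold at most $sj/2$ clients. Otherwise one of them holds at least $j+1$, so every other-half state does too, and the total exceeds $n$. Therefore $p_n\le sj/(2n)=1/2-s/(4n)$. ∎

## Appendix B: Analysis of the Checker

Consider terminating executions with $n$ *regular* clients and any finite number of additional *witnesses*. Let $j_n$ be the largest $j\in\{1,\dots,n\}$ such that, in one such execution, every goal round accepts at least $j$ replies from regular clients. Set $j_n=0$ if there is no such $j$.

**Lemma 2.** $j_n/n\le p^*\le(j_n+s)/n$.

*Proof.* For the lower bound, assume $j_n\ge1$ and take an execution attaining it with $w$ witnesses. Replace every regular client by $L$ copies. All events still hold, and the level is at least $Lj_n/(Ln+w)$. Let $L\to\infty$.

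For the upper bound, take a terminating execution of level $p$. Keep all its clients as witnesses, and add $n$ regular clients from Lemma 1. Every goal round accepts more than $pn-s$ regular replies, so $j_n\ge pn-s$. ∎

**Proof of Proposition 2.** Take $n=s2^k$ and $\tilde p=j_n/n$. By Lemma 2, it suffices to compute $j_n$.

The *status* of a client between rounds consists of its state and, if it is busy, the type and age of its reply. Ages are capped at $\tau+1$, and are omitted if $\tau=\infty$. A *move* consists of an old status, a new status, and the type of the reply accepted in that round, if any. There are polynomially many statuses and moves.

A *configuration* records the server node, the number of regular clients with each status, and the set of statuses of the witnesses. We may assume there is a witness, by copying a regular client. To test whether $j_n\ge j$, we search the graph of configurations. A step guesses:

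- a server edge;
- the number of regular clients making each move allowed by its message, consistently with the current counts;
- a set of allowed witness moves whose old statuses form exactly the current witness set.

These choices determine the next configuration. They also suffice to check the event, with $j$ accepted regular replies required in a goal round.

Every execution of the required kind gives a path in this graph. Conversely, a path gives regular histories by assigning moves according to the counts. Each guessed witness move has a predecessor and a successor among the moves guessed in the adjacent rounds. It therefore extends to a full history using only guessed moves. One witness per guessed move realizes the path.

Configurations have polynomial size. Since nondeterministic polynomial space equals PSPACE [15], trying all $j$ computes $j_n$ in polynomial space.

For a fixed course, the search uses $O(k)$ bits. Nondeterministic linear space is closed under complement [16], so a machine can guess $j$ and verify both $j_n\ge j$ and $j_n<j+1$ in that space. It outputs $z=\lceil j/s\rceil$. Both $z2^{-k}$ and $p^*$ lie in $[j/n,\;j/n+2^{-k}]$, so $p^*$ is a linear-space real.

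For hardness, we use the PSPACE-completeness of deciding whether given deterministic finite automata $A_1,\dots,A_d$ accept a common word [17]. Let $\tau=0$. Each client first picks an automaton. The server asks clients for their choices, and $d$ message events verify that every automaton was picked. It then broadcasts any word, one letter per round, which the clients feed to their automata. In a last round, only clients in accepting states reply. All rounds other than the $d$ checks are closed by `all_received`, so no client can miss a letter. There are no goal rounds. Thus $p^*=1$ if a common word exists, and $p^*=0$ otherwise. ∎

## Appendix C: Realizing a Critical Goal

### C.1 Programming a Course

Each client stores one membership bit for each of finitely many *set variables*, and a *wallet* holding $0$, $1$ or $2$ tokens. In this appendix and the next, $|S|$ denotes the **fraction** of clients in $S$.

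An *instruction* is a broadcast to which clients reply, closed by `all_received`. With one instruction, the server can:

- assign a Boolean combination of sets to a variable;
- *guess* a set, by letting every client choose its own bit;
- update wallets;
- *assert* an inclusion, disjointness or emptiness, by having violating clients stay silent.

The operation $\mathrm{Test}(S)$ takes two rounds and changes no client state. In the first, the members of $S$ reply and the event is `goal_achieved`. In the second, every idle client replies and the event is `all_received`.

Every operation ends with `all_received`, so the next starts with all clients idle. This gives two facts, for every $\tau$.

- In an execution of level $p$, every tested set satisfies $|S|\ge p$.
- If all assertions hold and replies arrive at once, the level is the least size of a tested set.

The server's graph supplies nondeterministic branches and loops.

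### C.2 Rationing Replies

Let $\lambda_1,\lambda_0\in[0,1]$ be multiples of $1/b$. Write $S_1=S$, and let $S_0$ be its complement. The routine $\mathrm{Ration}(S;\lambda_1,\lambda_0)$ empties all wallets and then does the following for $j=1,\dots,b$.

1. For $i=0,1$, give $\lceil j\lambda_i\rceil-\lceil(j-1)\lambda_i\rceil\in\{0,1\}$ tokens to every client in $S_i$. Tokens beyond two are discarded.
2. Guess a set $P$ of clients holding a token, charge each of them one token, and run $\mathrm{Test}(P)$.

Directing this routine takes $O(\log b)$ bits of memory, which we supply below.

**Lemma 3.** *If an execution of level $p$ completes this routine, then*
$$p\le\lambda_1|S|+\lambda_0(1-|S|).$$
*Conversely, if both classes contain a multiple of $b$ clients, the guesses can be made so that every set $P$ has size exactly equal to the right-hand side.*

*Proof.* A client in $S_i$ receives $b\lambda_i$ tokens in total, so it belongs to at most that many sets $P$. Summing $p\le|P|$ over the $b$ iterations proves the inequality.

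For the converse, number the $N_i$ clients of each nonempty class modulo $N_i$. In iteration $j$, select the residues of the integers in $[(j-1)\lambda_iN_i,\;j\lambda_iN_i)$. These are $\lambda_iN_i$ distinct clients.

After $j$ iterations, each client has paid $\lfloor j\lambda_i\rfloor$ or $\lceil j\lambda_i\rceil$ tokens and received $\lceil j\lambda_i\rceil$. Just before payment, it holds at most $\lceil j\lambda_i\rceil-\lfloor(j-1)\lambda_i\rfloor\le2$ tokens. Hence no wallet is overdrawn and no token is discarded. ∎

### C.3 Calibration

Fix a linear-space real $\alpha\in(0,1)$, and a power $\theta$ of $1/2$ with $2\theta\le\alpha\le1-2\theta$. For $k\ge1$, put
$$\iota_k=\theta2^{-k},\qquad\varepsilon_k=\theta4^{-k}/4,\qquad\gamma_k=\theta\varepsilon_k/4 .$$

A *$k$-estimate* is a multiple $u$ of $\gamma_k/2$ with $\alpha\le u\le\alpha+\gamma_k$. One can be computed in nondeterministic space $O(k)$: run the machine for $\alpha$ at precision $2^{-l}=\gamma_k/2$, and take $u=(z+1)2^{-l}$. Every estimate satisfies $2\theta\le u\le1-\theta$.

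Given a $k$-estimate $u$, the routine $\mathrm{Calibrate}(k,u)$ guesses three sets $U_0,U_1,I$ and runs
$$\mathrm{Ration}\big(U_i;\ (1+\theta)u-\theta,\ (1+\theta)u\big)\quad(i=0,1),$$
$$\mathrm{Ration}\big(I;\ u-\theta\iota_k+\theta,\ u-\theta\iota_k\big).$$
All these rates lie in $[0,1]$ and are dyadic with $O(k)$ bits.

In an execution of level $p$, call the triple $(U_0,U_1,I)$ *$k$-valid* if
$$|U_0|,\,|U_1|\le p+\varepsilon_k/2\qquad\text{and}\qquad|I|>(2^{k+1}+1)\varepsilon_k .$$

**Lemma 4.** *In an execution of level $p\ge\alpha$, a completed call of $\mathrm{Calibrate}(k,u)$ produces a $k$-valid triple.*

*Proof.* We have $u-p\le\gamma_k$. Lemma 3 gives $p\le(1+\theta)u-\theta|U_i|$, so
$$|U_i|-p\le\frac{1+\theta}{\theta}(u-p)\le\frac{2\gamma_k}{\theta}=\frac{\varepsilon_k}{2}.$$
It also gives $p\le u-\theta\iota_k+\theta|I|$, so
$$|I|\ge\iota_k-\frac{\gamma_k}{\theta}=\left(2^{k+2}-\tfrac14\right)\varepsilon_k>(2^{k+1}+1)\varepsilon_k .\qquad∎$$

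### C.4 Counters

The routine $\mathrm{Compare}(A,B)$ guesses a set $C$, asserts $A\subseteq U_0$ and $C\subseteq U_1$, and runs
$$\mathrm{Test}\big((U_0\setminus A)\cup C\big),\qquad\mathrm{Test}\big((U_1\setminus C)\cup B\big).$$
Suppose the triple is $k$-valid. The first test gives $p\le|U_0|-|A|+|C|$, hence $|A|\le|C|+\varepsilon_k/2$. The second likewise gives $|C|\le|B|+\varepsilon_k/2$. Let $\mathrm{Match}(A,B)$ run the comparison in both directions. It guarantees $\big||A|-|B|\big|\le\varepsilon_k$.

Say that $A$ *stores* the integer $j\ge0$ if
$$\big||A|-j|I|\big|\le j\varepsilon_k .$$
Define four routines.

- $\mathrm{Zero}(A)$: assert $A=\emptyset$.
- $\mathrm{Inc}(A)$: guess $D$ disjoint from $A$, run $\mathrm{Match}(D,I)$, and set $A:=A\cup D$.
- $\mathrm{Take}(A)$: guess $D\subseteq A$, run $\mathrm{Match}(D,I)$, and set $A:=A\setminus D$.
- $\mathrm{Dec}(A)$: run $\mathrm{Take}(A)$ and set $A':=\emptyset$. Repeat "$\mathrm{Take}(A)$; $\mathrm{Inc}(A')$" any number of times. Then assert $A=\emptyset$ and set $A:=A'$.

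Because $\mathrm{Dec}$ rebuilds the counter, its error depends on the stored value and not on the length of the computation.

**Lemma 5.** *Suppose the triple is $k$-valid and $A$ stores $j\le2^k$. Then $\mathrm{Zero}(A)$ completes only if $j=0$. After $\mathrm{Inc}(A)$, the set stores $j+1$. The routine $\mathrm{Dec}(A)$ completes only if $j\ge1$, and the set then stores $j-1$.*

*Proof.* If $j\ge1$, then $|A|\ge j(|I|-\varepsilon_k)>0$, which proves the first claim. The second is the triangle inequality.

Suppose $\mathrm{Dec}$ makes $j'\ge1$ calls of $\mathrm{Take}$. The removed pieces partition the original set $A$, so $A$ also stores $j'$. If $d=|j-j'|\ge1$, then
$$d\,|I|\le(j+j')\varepsilon_k\le(2j+d)\varepsilon_k\le d\,(2^{k+1}+1)\varepsilon_k ,$$
which contradicts validity. Hence $j'=j$, and $A'$ results from $j-1$ increments of the empty set. ∎

The same argument *converts* a counter from a $k$-valid triple to a $(k+1)$-valid one. Omit the first $\mathrm{Take}$ in $\mathrm{Dec}$, and use the old triple for $\mathrm{Take}$ and the new triple for $\mathrm{Inc}$. The stored integer is unchanged.

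A fixed number of counters bounded by $2^k$, one of them holding $k$, can simulate any given nondeterministic machine that uses $O(k)$ cells. This is the classical counter simulation [18]. Compress the tape to $k$ cells over a larger alphabet, split it into binary tracks, and cut each track at the head. Each piece is an integer below $2^k$, and head movements are doublings and halvings with a scratch counter. To branch on whether a counter is zero, the server chooses between $\mathrm{Zero}$ and "$\mathrm{Dec}$; $\mathrm{Inc}$".

### C.5 Proof of Proposition 3

Every critical goal is a linear-space real by Proposition 2. The values $0$ and $1$ come from a server with no path to termination and a server with a single `time_up` edge.

For $\alpha\in(0,1)$, use the following course. It first runs $\mathrm{Calibrate}(1,u)$ for a fixed $1$-estimate $u$, with the routine written out in the server's graph. It stores $k=1$ in a counter. It then repeatedly chooses one of two actions.

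- **Refine.** Compute a $(k+1)$-estimate $u$. Run $\mathrm{Calibrate}(k+1,u)$ on a second triple of variables. Convert all counters, replace the first triple by the second, and increment $k$.
- **Stop.** Compute a $k$-estimate $u$. Run $\mathrm{Ration}(\emptyset;\,0,\,u-2\gamma_k)$ and terminate.

Computing the estimate and directing the calls of $\mathrm{Ration}$ take $O(k)$ bits. These computations run on counters over the first triple. Their scratch variables are separate from the second triple, the wallets and $P$. The number of variables and the server's graph are therefore finite.

*Every terminating execution has level below $\alpha$.* Suppose one has level $p\ge\alpha$. By Lemma 4, the initial triple is $1$-valid. If the current triple is $k$-valid, Lemma 5 shows that all completed counter operations are correct. Thus **Refine** obtains a true estimate and directs the calibration correctly. By Lemma 4 the new triple is $(k+1)$-valid, and conversion preserves the counters. By induction, **Stop** is also directed correctly. Lemma 3 then gives
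$$p\le u-2\gamma_k\le\alpha-\gamma_k<\alpha,$$
a contradiction.

*Levels arbitrarily close to $\alpha$ occur.* Fix a last stage $K$ and an accepting branch for each estimate needed up to that stage. All sizes and rates below belong to a finite set of dyadic numbers. Taking $n$ to be a sufficiently large power of two therefore meets every divisibility requirement, including those of Lemma 3.

Fix disjoint sets $X_0,X_1$ of size $\theta$. In $\mathrm{Calibrate}(k,u)$, choose $U_i$ of size $u$, containing $X_i$ and disjoint from $X_{1-i}$. This is possible since $\theta\le u\le1-\theta$. Choose $I\subseteq X_0$ of size $\iota_k$. By Lemma 3, every set $P$ in the three calls of $\mathrm{Ration}$ can have size exactly $u$.

Represent a counter value $j\le2^k$ by a subset of $X_0$ of size exactly $j\iota_k\le\theta$. Different variables may overlap. Choose every piece $D$ inside $X_0$ with size exactly $|I|$, and every intermediate set $C$ inside $X_1$ with the same size. All assertions then hold. Each test in a comparison has size $|U_0|=|U_1|\ge\alpha$.

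Finally, every set $P$ in **Stop** can have size $u-2\gamma_K\ge\alpha-2\gamma_K$. With immediate arrivals, the level is thus at least $\alpha-2\gamma_K$, which tends to $\alpha$. The course is complete exactly for $p<\alpha$. ∎

### C.6 Proof of Corollary 4

The construction is effective given $\theta$, the machine for $\alpha$ and its space constant. In particular, the initial estimate can be found by exhaustive search.

Fix $\theta$ with $2\theta\le p\le1-3\theta$. For a Turing machine $M$, put $\alpha_M=p+\theta2^{-t}$ if $M$ halts after exactly $t$ steps, and $\alpha_M=p$ if it never halts. To approximate $\alpha_M$, simulate $k+1$ steps of $M$. This either determines $\alpha_M$ or shows that it is within $2^{-k-2}$ of $p$. Rounding to the nearest multiple of $2^{-k}$ then gives error at most $2^{-k}$, in space $O(k)$.

We can therefore compute from $M$ a course that is complete at $p$ exactly when $p<\alpha_M$, that is, when $M$ halts. For a fixed number of clients, completeness is reachability in a finite graph. A computable bound on that number would thus decide halting. ∎

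## Appendix D: Messages to Single Clients

**Proof of Proposition 5.** Terminating executions are finite objects with rational levels, and they can be enumerated. Hence $p^*$ is left-c.e.

For the converse, represent a counter by the number of clients in a set $A$. To increment it, send a single message telling a client outside $A$ to join and reply, while a member would stay silent. Close the round by receiving that reply. Decrementing is symmetric, and the zero test asserts $A=\emptyset$. Every completed operation is exact and leaves all clients idle. With enough clients, the server can therefore carry out any finite computation of a given Turing machine, and it uses no goal round in doing so.

Write a left-c.e. real $\alpha\in[0,1]$ as the supremum of a computable sequence of dyadic numbers $\ell_i\in[0,1]$. The server guesses $i$, computes $\ell_i$, runs $\mathrm{Ration}(\emptyset;0,\ell_i)$ and terminates. By Lemma 3, the level is at most $\ell_i$, and it equals $\ell_i$ in some execution when $n$ is a large power of two. Thus $p^*=\alpha$.

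Finally, consider the course that simulates a given machine and terminates when it halts. It has no goal rounds, so $p^*=1$ if the machine halts and $p^*=0$ otherwise. ∎
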